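\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{f{}l}
\newcommand*{\trans}{^{\top}}
\newcommand*{\uh}{\bm u_h}
\newcommand*{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short convergence proof for mixed precision PINVIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned inverse iteration (PINVIT) approximates the smallest eigenvalue
of a real symmetric positive definite matrix.
Kressner, Ma, and Shao proved that a floating-point step of single-vector
PINVIT contracts the eigenvalue error, provided that the Rayleigh quotient lies
strictly between the two smallest eigenvalues and an explicit measure of the
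preconditioning and rounding errors is less than one.
Their argument rests on the sharp bound of Knyazev and Neymeyr, whose known
proofs reduce a worst-case problem to two dimensions.
We give a self-contained proof of their theorem with the same constants.
The sharp bound is obtained directly, by rescaling the new iterate with an
explicit diagonal matrix and applying the triangle inequality.
The proof works equally well between any two consecutive distinct eigenvalues.
\end{abstract}

\noindent\textbf{Keywords:} Symmetric eigenvalue problem, preconditioned inverse
iteration, rounding error analysis

\smallskip
\noindent\textbf{MSC Classification:} 65F15, 65G50

\section{Introduction}
\label{sec:introduction}

Let \(A\in\mathbb R^{n\times n}\) be symmetric positive definite, with
eigenvalues \(0<\lambda_1\leq\dotsb\leq\lambda_n\) and Rayleigh quotient
\(\rho(x)=x\trans Ax/x\trans x\).
To approximate \(\lambda_1\) with the help of a preconditioner
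\(T\approx A^{-1}\), preconditioned inverse iteration (PINVIT) repeatedly
replaces a vector \(x\neq0\) by
\begin{equation}
\label{eq:pinvit}
y=x-T\bigl(Ax-\rho(x)x\bigr).
\end{equation}
If \(\lambda_k<\rho(x)<\lambda_{k+1}\) and
\(\norm{I-A^{1/2}TA^{1/2}}_2\leq\gamma<1\), then in exact arithmetic
\begin{equation}
\label{eq:bound}
\frac{\rho(y)-\lambda_k}{\lambda_{k+1}-\rho(y)}
\leq\sigma^2\,\frac{\rho(x)-\lambda_k}{\lambda_{k+1}-\rho(x)},
\qquad
\sigma=\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}.
\end{equation}

This sharp bound is due to Knyazev and Neymeyr~\cite{KN2003}, who built on
Neymeyr's geometric theory~\cite{N2001}.
They later shortened the proof by integrating a gradient flow~\cite{KN2009}, and
left the existence of a textbook-level proof as an open problem.
The simplest proof known to us is that of Argentati, Knyazev, Neymeyr,
Ovtchinnikov, and Zhou~\cite{AKNOZ2017}.
It selects a worst-case pair \((x,y)\), verifies that the Karush--Kuhn--Tucker
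conditions apply, and derives from them a cubic polynomial with at most two
positive roots.
This confines the pair to a two-dimensional invariant subspace, where a separate
calculation gives~\eqref{eq:bound}.
A more elementary approach, going back to D'yakonov and Orekhov, is presented by
Yserentant~\cite{Y2016}; it treats \(k=1\) and yields a weaker factor.

In practice, it is attractive to apply \(T\) in a lower precision than the rest
of the iteration.
The main theorem of Kressner, Ma, and Shao~\cite[Theorem~2]{KMS2023} justifies
this.
It states that~\eqref{eq:bound} with \(k=1\) holds for the computed iterate when
\(\gamma\) is enlarged by explicit rounding error terms and remains less than
one.
Its proof absorbs the rounding errors into the preconditioner and then
invokes~\cite[Theorem~2.1]{AKNOZ2017}, which carries the main difficulty.

In this work, we prove that theorem from first principles, with unchanged
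constants and for any \(k\) with \(\lambda_k<\rho(x)<\lambda_{k+1}\).
The iterate \(y\) lies in a small ball around the result of exact inverse
iteration, and the Rayleigh quotient is at most \(\rho(x)\) on a larger
concentric ball.
These two facts are well known.
The step that appears to be new is to observe that a multiple of
\(\diag(\sigma I_k,I_{n-k})\), taken in an eigenbasis of \(A\), maps the small
ball into the large one.
This takes one triangle inequality, and it replaces the optimization problem,
the reduction of dimension, and the two-dimensional analysis.
The only outside result we use is the standard rounding error bound for inner
products.

Section~\ref{sec:preliminary} recalls the two facts about PINVIT.
Section~\ref{sec:inexact} contains the new argument, and
Section~\ref{sec:convergence} applies it to the computed iterate.

\section{PINVIT algorithm}
\label{sec:preliminary}

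In this section, we describe PINVIT as an inexact inverse iteration,
following~\cite{N2001,KN2003}.
Write \(\norm{z}_A=\norm{A^{1/2}z}_2\).
Throughout the paper we fix \(x\neq0\) and set
\[
\rho=\rho(x),\qquad
r=Ax-\rho x,\qquad
v=\rho A^{-1}x,\qquad
\delta=\norm{x-v}_A=\norm{A^{-1/2}r}_2.
\]
Thus \(v=x-A^{-1}r\) is the result of~\eqref{eq:pinvit} for \(T=A^{-1}\).
For an arbitrary \(T\in\mathbb R^{n\times n}\), we have
\(A^{1/2}(x-Tr-v)=(I-A^{1/2}TA^{1/2})A^{-1/2}r\), and hence
\begin{equation}
\label{eq:ball}
\norm{x-Tr-v}_A\leq\norm{I-A^{1/2}TA^{1/2}}_2\,\delta.
\end{equation}

Next, \(Av=\rho x\) and \(x\trans Ax=\rho\,x\trans x\) give, for every
\(z\in\mathbb R^n\),
\[
\norm{z-v}_A^2-\norm{x-v}_A^2
=z\trans Az-2\rho\,z\trans x+\rho\,x\trans x
=z\trans(A-\rho I)z+\rho\norm{z-x}_2^2.
\]
Dropping the last term, we obtain
\begin{equation}
\label{eq:descent}
z\trans(A-\rho I)z\leq\norm{z-v}_A^2-\delta^2.
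\end{equation}
The same calculation is used in~\cite[Section~4]{AKNOZ2017}
and~\cite[Lemma~3.2]{Y2016} to show that the Rayleigh quotient decreases.

\section{Convergence of inexact inverse iteration}
\label{sec:inexact}

We now prove the Knyazev--Neymeyr bound in a form that does not mention the
preconditioner.
The idea is to apply~\eqref{eq:descent} not only to \(y\) but also to a rescaled
copy of \(y\), in which the unwanted components are magnified by \(1/\sigma\)
relative to the others.

\begin{theorem}
\label{thm:inexact}
Let \(\lambda_k<\rho<\lambda_{k+1}\) and \(0\leq\gamma<1\).
If \(\norm{y-v}_A\leq\gamma\delta\), then \(y\neq0\), \(\rho(y)<\rho\),
and~\eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
After an orthogonal change of basis,
\(A=\diag(\lambda_1,\dotsc,\lambda_n)\).
Define the nonnegative numbers
\[
N_-=\sum_{j\leq k}(\rho-\lambda_j)y_j^2,
\qquad
N_+=\sum_{j>k}(\lambda_j-\rho)y_j^2.
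\]
As \(\rho\) is not an eigenvalue, \(\delta>0\).
So~\eqref{eq:descent} gives \(N_+-N_-=y\trans(A-\rho I)y<0\), which shows that
\(y\neq0\), \(\rho(y)<\rho\), and \(N_->0\).

Set \(s=\gamma\lambda_{k+1}+(1-\gamma)\rho\).
Since \(\sigma\lambda_{k+1}=\gamma\lambda_{k+1}+(1-\gamma)\lambda_k\), we have
\[
D:=\frac{\lambda_{k+1}}{s}
\begin{bmatrix}\sigma I_k&\\&I_{n-k}\end{bmatrix}
=I+\frac{1-\gamma}{s}
\begin{bmatrix}(\lambda_k-\rho)I_k&\\&(\lambda_{k+1}-\rho)I_{n-k}\end{bmatrix}.
\]
The first expression shows that \(0<D_{jj}\leq\lambda_{k+1}/s\), and the second
that \(\lvert D_{jj}-1\rvert\leq(1-\gamma)\lvert\lambda_j-\rho\rvert/s\).
Because \(A\) is diagonal and \((A-\rho I)v=\rho(x-v)\), it follows that
\begin{align*}
\norm{Dy-v}_A
&\leq\norm{D(y-v)}_A+\norm{(D-I)v}_A\\
&\leq\frac{\lambda_{k+1}}{s}\norm{y-v}_A
+\frac{1-\gamma}{s}\norm{(A-\rho I)v}_A
\leq\frac{\gamma\lambda_{k+1}+(1-\gamma)\rho}{s}\,\delta
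=\delta.
\end{align*}
By~\eqref{eq:descent}, \((Dy)\trans(A-\rho I)(Dy)\leq0\), that is,
\begin{equation}
\label{eq:key}
N_+\leq\sigma^2N_-.
\end{equation}

It remains to express~\eqref{eq:key} through \(\rho(y)\).
The definitions of \(N_\pm\) give
\[
N_--N_+=\bigl(\rho-\rho(y)\bigr)\norm{y}_2^2
\leq\bigl(\rho-\rho(y)\bigr)
\Bigl(\frac{N_-}{\rho-\lambda_k}+\frac{N_+}{\lambda_{k+1}-\rho}\Bigr),
\]
which rearranges to
\[
\frac{\rho(y)-\lambda_k}{\rho-\lambda_k}\,N_-
\leq\frac{\lambda_{k+1}-\rho(y)}{\lambda_{k+1}-\rho}\,N_+.
\]
Inserting~\eqref{eq:key} and dividing by \(N_-\) yields~\eqref{eq:bound}.
\end{proof}

Together with~\eqref{eq:ball}, this proves~\eqref{eq:bound} for PINVIT in exact
arithmetic.

\section{Convergence in finite-precision arithmetic}
\label{sec:convergence}

We adopt the setting of~\cite[Section~4]{KMS2023}.
Each operation in working precision commits a relative error of at most
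\(\uh\), with no underflow or overflow.
We assume \(2n\uh<1\) and write \(\gamma_m^h=m\uh/(1-m\uh)\).
Inner products of vectors in \(\mathbb R^n\) then
satisfy~\cite[Equation~(3.5)]{H2002}
\begin{equation}
\label{eq:inner}
\lvert\fl(a\trans b)-a\trans b\rvert
\leq\gamma_n^h\lvert a\rvert\trans\lvert b\rvert
\leq\gamma_n^h\norm{a}_2\norm{b}_2.
\end{equation}
One step of PINVIT is carried out as
\begin{equation}
\label{eq:computed}
\begin{gathered}
p=\fl(Ax),\qquad
\hat\rho=\fl\bigl(\fl(x\trans p)/\fl(x\trans x)\bigr),\qquad
\hat r=\fl\bigl(p-\fl(\hat\rho x)\bigr),\\
\hat w=T_E\hat r,\qquad
\hat y=\fl(x-\hat w).
\end{gathered}
\end{equation}
The matrix \(T_E\in\mathbb R^{n\times n}\) represents the preconditioner as it
is actually applied, in whatever precision.
It may depend on \(x\) and need not be symmetric.
For the product with \(A\) we require
\begin{equation}
\label{eq:matvec}
\norm{p-Ax}_2\leq\epsilon_A\norm{A}_2\norm{x}_2.
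\end{equation}
This follows from the assumption in~\cite{KMS2023} that \(p=(A+\Delta A)x\) with
\(\norm{\Delta A}_2\leq\epsilon_A\norm{A}_2\).

The constants of the theorem are
\[
\epsilon_\rho
=\frac{\gamma_n^h+\epsilon_A+\gamma_n^h\epsilon_A+(n+1)\uh}{1-2n\uh},
\qquad
\epsilon_r=(1+\uh)\epsilon_\rho+\epsilon_A+\uh.
\]
They come from a routine estimate of the computed residual.
It is essentially the calculation of~\cite[Lemma~1]{KMS2023}, and we give it in
full.

\begin{lemma}
\label{lem:residual}
Under~\eqref{eq:computed} and~\eqref{eq:matvec}, we have
\(\hat r=(I+E)(r+f)\) with \(\norm{E}_2\leq\uh\) and
\(\norm{f}_2\leq\epsilon_r\norm{A}_2\norm{x}_2\).
\end{lemma}

\begin{proof}
By~\eqref{eq:inner} and~\eqref{eq:matvec},
\(\fl(x\trans p)=(\rho+\eta)\,x\trans x\) with
\(\lvert\eta\rvert\leq\bigl(\epsilon_A+\gamma_n^h(1+\epsilon_A)\bigr)\norm{A}_2\).
The division and its denominator contribute relative errors of at most \(\uh\)
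and \(\gamma_n^h\), respectively.
Hence \(\hat\rho=(\rho+\eta)\phi\), where
\[
0<\phi\leq\frac{1+\uh}{1-\gamma_n^h}\leq\frac{1}{1-2n\uh},
\qquad
\lvert\phi-1\rvert\leq\frac{\uh+\gamma_n^h}{1-\gamma_n^h}
\leq\frac{(n+1)\uh}{1-2n\uh}.
\]
Therefore
\(\lvert\hat\rho-\rho\rvert\leq\lvert\eta\rvert\phi+\rho\lvert\phi-1\rvert
\leq\epsilon_\rho\norm{A}_2\).
Finally, \(\hat r=(I+E)\bigl(p-(I+E_1)\hat\rho x\bigr)\) for diagonal matrices
\(E\), \(E_1\) of norm at most \(\uh\).
The claim follows with
\[
f=(p-Ax)-(\hat\rho-\rho)(I+E_1)x-\rho E_1x.\qedhere
\]
\end{proof}

We can now prove the main result.
Its case \(k=1\), with \(x=x_i\) and \(\hat y=\hat x_{i+1}\),
is~\cite[Theorem~2]{KMS2023}.
As in the analysis of perturbed PINVIT by Rohwedder, Schneider, and
Zeiser~\cite{RSZ2011}, the errors are accounted for by enlarging the radius
in~\eqref{eq:ball}.

\begin{theorem}
\label{thm:main}
Let \(\hat y\) be computed by~\eqref{eq:computed}, with \(2n\uh<1\)
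and~\eqref{eq:matvec}.
Suppose that \(\lambda_k<\rho(x)<\lambda_{k+1}\) and
\[
\gamma:=\norm{I-A^{1/2}T_EA^{1/2}}_2
+\gamma_2^h\norm{T_E}_2\norm{A}_2
+\beta(x)\bigl(\uh+(1+\gamma_2^h)\epsilon_r\norm{T_E}_2\norm{A}_2\bigr)<1,
\]
where
\[
\beta(x)=\max\biggl\lbrace
\frac{\sqrt{\lambda_k\lambda_n}}{\rho(x)-\lambda_k},\,
\frac{\sqrt{\lambda_{k+1}\lambda_n}}{\lambda_{k+1}-\rho(x)}\biggr\rbrace.
\]
Then \(\hat y\neq0\), \(\rho(\hat y)<\rho(x)\), and
\[
\frac{\rho(\hat y)-\lambda_k}{\lambda_{k+1}-\rho(\hat y)}
\leq\Bigl(\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}\Bigr)^2
\frac{\rho(x)-\lambda_k}{\lambda_{k+1}-\rho(x)}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inexact}, it suffices to show that
\(\norm{\hat y-v}_A\leq\gamma\delta\).
The last subtraction in~\eqref{eq:computed} gives
\(\hat y=(I+E_0)(x-T_E\hat r)\) with \(\norm{E_0}_2\leq\uh\).
By Lemma~\ref{lem:residual},
\[
\hat y=x-T_Er+g,\qquad
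g=(T_E-\tilde T)r+E_0x-\tilde Tf,
\]
where \(\tilde T=(I+E_0)T_E(I+E)\) satisfies
\(\norm{\tilde T-T_E}_2\leq(2\uh+\uh^2)\norm{T_E}_2\leq\gamma_2^h\norm{T_E}_2\).

We compare \(r\) and \(x\) with
\(\delta=\norm{A^{-1/2}r}_2=\norm{(A^{1/2}-\rho A^{-1/2})x}_2\).
The function \(\sqrt t-\rho/\sqrt t\) is increasing and vanishes at \(t=\rho\).
Its smallest modulus on the spectrum of \(A\) is therefore attained at
\(\lambda_k\) or \(\lambda_{k+1}\), and equals \(\sqrt{\lambda_n}/\beta(x)\).
Thus
\begin{equation}
\label{eq:compare}
\norm{r}_2\leq\sqrt{\lambda_n}\,\delta,
\qquad
\sqrt{\lambda_n}\,\norm{x}_2\leq\beta(x)\,\delta.
\end{equation}
Since \(\lambda_n=\norm{A}_2\), we conclude that
\[
\norm{g}_A\leq\sqrt{\lambda_n}\,\norm{g}_2
\leq\gamma_2^h\norm{T_E}_2\norm{A}_2\,\delta
+\bigl(\uh+(1+\gamma_2^h)\epsilon_r\norm{T_E}_2\norm{A}_2\bigr)\beta(x)\,\delta.
\]
Adding~\eqref{eq:ball} with \(T=T_E\) gives
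\(\norm{\hat y-v}_A\leq\gamma\delta\).
\end{proof}

\begin{remark}
The quantity \(\beta(x)\) enters only through~\eqref{eq:compare}, and Temple's
classical argument for bounding residuals (see, e.g.,~\cite{KN2009,RSZ2011})
improves that estimate.
The function
\[
\ell(t)=\frac{(t-\rho)^2}{t}
-\frac{\rho^2}{\lambda_k\lambda_{k+1}}\cdot
\frac{(t-\lambda_k)(t-\lambda_{k+1})}{t}
\]
is affine, because the terms in \(1/t\) cancel.
It is at most \((t-\rho)^2/t\) on the spectrum of \(A\), with equality at
\(\lambda_k\) and \(\lambda_{k+1}\).
Hence \(\delta^2\geq x\trans\ell(A)x=\ell(\rho)\norm{x}_2^2\) and
\(\ell(\rho)\geq\min\lbrace\ell(\lambda_k),\ell(\lambda_{k+1})\rbrace
=\lambda_n/\beta(x)^2\).
So Theorem~\ref{thm:main} remains true with \(\beta(x)\) replaced by
\[
\beta_*(x)=\sqrt{\frac{\lambda_n}{\ell(\rho)}}
=\sqrt{\frac{\lambda_k\lambda_{k+1}\lambda_n}
{\rho\,(\rho-\lambda_k)(\lambda_{k+1}-\rho)}}\leq\beta(x).
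\]
As \(\rho\) approaches \(\lambda_k\), this grows like
\((\rho-\lambda_k)^{-1/2}\) instead of \((\rho-\lambda_k)^{-1}\).
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have given a self-contained proof of the finite-precision convergence theorem
of Kressner, Ma, and Shao for single-vector PINVIT, under their assumptions and
with their constants.
Standard rounding error estimates place the computed iterate in a ball around
the exact inverse iterate.
When the relative radius \(\gamma\) of this ball is less than one and the
Rayleigh quotient lies strictly between two consecutive eigenvalues, a diagonal
rescaling and the triangle inequality give the sharp factor of Knyazev and
Neymeyr.

\end{document}
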